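# The Number of Linear Pieces in the Constrained OWA Minimization Problem with Several Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coroianu and Fullér obtained an analytical formula for the minimum of an ordered weighted average (OWA) under one linear constraint. We determine how many linear pieces the minimum can have, as a function of the right-hand side, when there are $n$ variables and a fixed number $m\ge2$ of constraints. For nonincreasing weights with at most $q$ distinct values, $2\le q\le n$, the largest possible number is $\Theta(n^{m-1}q^{\lfloor m/2\rfloor})$. This order is attained with positive coefficients. The same method shows that the largest number of vertices of an $m$-dimensional section of the standard permutahedron is $\Theta(n^{\lfloor 3m/2\rfloor-1})$. For weights that are not monotone, two constraints can already produce exponentially many pieces.

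**Keywords:** OWA operators · Constrained OWA aggregation · Parametric linear programming · Permutahedron

## 1 Introduction

Yager introduced the OWA operators in [13] and proposed their optimization under linear constraints in [14]. One line of work on this problem looks for the solution in analytical form. Carlsson, Fullér and Majlender [2] found it for a single constraint whose coefficients are all equal to one. Coroianu and Fullér allowed arbitrary coefficients, first for the maximum [3] and then for the minimum [4]. They sort the coefficients and solve the dual of the resulting linear program. The approach was extended in [5] to comonotone constraints, that is, constraints sorted by a common permutation. The conclusions of [4] ask about several constraints and point to the lack of such a permutation as the obstacle.

In this note we measure that obstacle. The minimum is a piecewise linear function of the right-hand side, and a solution by cases has to list all its linear pieces. With $m$ comonotone constraints there are $O(n^{\lfloor m/2\rfloor})$ pieces. We prove that with general constraints and nonincreasing weights the worst case has the exact order $n^{m-1}\cdot n^{\lfloor m/2\rfloor}$, for every fixed $m\ge 2$. For $m=2,3,4,5,6$ the exponents are $2,3,5,6,8$. We also find the exact dependence on the number of distinct weights. These results concern the size of an explicit solution. An individual instance with nonincreasing weights can be solved by linear programming [10].

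The closest earlier work known to us is that of Gupta, Moondra and Singh [8]. They minimize the same objective over covering polyhedra, with the right-hand side fixed and the weights varying, and they count the relevant permutations in the dual space. Applied to our question, such a count gives $O(n^{2m-2})$ permutations, and hence $O(n^{2m-2+\lfloor m/2\rfloor})$ pieces by the upper bound theorem [9]. We know of no earlier lower bound beyond the order $n^{\lfloor m/2\rfloor}$ of ordinary linear programming. We improve both estimates until they meet.

Our upper bound combines Seidel's proof of the asymptotic upper bound theorem [12] with a count of cells along a convex surface, in the spirit of [1]. Our lower bound uses the description of Voronoi diagrams by tangent planes of a paraboloid [6]. The idea of repeating a complicated local configuration throughout a lattice appears in Erickson's work on Delaunay triangulations [7].

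Section 2 recalls the single-constraint formula and identifies the pieces with the vertices of a dual polyhedron. Section 3 bounds the number of faces of this polyhedron. Section 4 gives the matching construction and the main results, Theorems 2 and 3. Section 5 contains two examples with two constraints. The second shows that the assumption on the weights cannot be dropped. Section 6 lists some remaining questions.

## 2 Minimization of OWA Operators and the Dual Problem

Let $w_1,\dots,w_n$ be nonnegative weights, not all zero, and put
$$F(x)=\sum_{i=1}^n w_ix_{(i)},\qquad W(k)=w_1+\dots+w_k,\qquad W(0)=0,$$
where $x_{(i)}$ is the $i$-th largest component of $x$. We do not require $W(n)=1$, since scaling the weights changes none of the numbers studied below. For a real $m\times n$ matrix $A$, consider the problem
$$v(b)=\min F(x)\quad\text{subject to}\quad Ax\ge b,\ x\ge0. \tag{1}$$
For one constraint the answer is known.

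**Theorem 1** ([4], Theorem 2). *Let the only constraint be $\alpha_1x_1+\dots+\alpha_nx_n\ge b$ with $b>0$, and let $\sigma$ be a permutation with $\alpha_{\sigma_1}\ge\dots\ge\alpha_{\sigma_n}>0$. Then*
$$v(b)=b\cdot\min_{1\le k\le n}\frac{W(k)}{\alpha_{\sigma_1}+\dots+\alpha_{\sigma_k}}.$$

The *number of pieces* of $v$ is the least number of affine functions such that, for every $b$ for which (1) is feasible, one of them takes the value $v(b)$ at $b$. The number of pieces on $b>0$ is defined in the same way.

From now on $m\ge2$ is fixed, and
$$p=\lfloor m/2\rfloor .$$
The constants in $O$, $\Omega$ and $\Theta$ depend only on $m$. We write $[n]=\{1,\dots,n\}$ and $y_S=\sum_{i\in S}y_i$, and $1_S$ is the indicator vector of $S$. An inequality is *active* at a point if it holds there with equality. For $x\ge 0$ and $S_\theta=\{i:x_i>\theta\}$ we have
$$F(x)-y\cdot x=\int_0^\infty\big(W(|S_\theta|)-y_{S_\theta}\big)\,d\theta. \tag{2}$$

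**Proposition 1.** *Suppose that $w_1\ge\dots\ge w_n$. Then the number of pieces of $v$ equals the number of vertices of*
$$\Lambda=\{\lambda\in\mathbb R^m:\ \lambda\ge0,\ \ (A^T\lambda)_S\le W(|S|)\ \text{ for }\emptyset\ne S\subseteq[n]\}. \tag{3}$$
*If all entries of $A$ are positive, the number of pieces on $b>0$ equals the number of nonzero vertices.*

*Proof.* The function $F$ is convex and piecewise linear. Linear programming duality therefore gives
$$v(b)=\max_{\lambda\ge0}\Big(\lambda\cdot b+\inf_{x\ge0}\big(F(x)-A^T\lambda\cdot x\big)\Big)$$
whenever (1) is feasible. By (2), the infimum is $0$ for $\lambda\in\Lambda$. For other $\lambda\ge0$ it is $-\infty$, as multiples of an indicator vector show. Hence $v(b)=\max_{\lambda\in\Lambda}\lambda\cdot b$, and this maximum is finite exactly when (1) is feasible. Each vertex is the unique maximizer on the interior of its normal cone, which is a nonempty open set. This proves the first claim.

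Let $A$ be positive. At a nonzero vertex the inequality of some set $S$ is active, so the normal cone contains the positive vector $A1_S$. Its interior then contains positive vectors too. The vertex $0$ is not a maximizer for any $b>0$. ∎

Let us see what sorting gives, for arbitrary weights. Adding the conditions $x_{\sigma_1}\ge\dots\ge x_{\sigma_n}$ to (1) produces a linear program. Its dual polyhedron is (3) with only the $n$ sets $\{\sigma_1,\dots,\sigma_k\}$ retained. By the upper bound theorem [9], a polyhedron given by $h$ inequalities in $\mathbb R^m$ has $O(h^p)$ vertices. Thus *one permutation accounts for $O(n^p)$ pieces*. If $\sigma$ arranges every row of $A$ in nonincreasing order, the rearrangement inequality shows that the added conditions do not change $v$. Comonotone constraints therefore give $O(n^p)$ pieces.

The polyhedron (3) is closely related to the standard permutahedron $\Pi_n$, the convex hull of all rearrangements of $(1,\dots,n)$. By Rado's theorem [11], for the weights $w=(n,n-1,\dots,1)$,
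$$\Pi_n=\{y\in\mathbb R^n:\ y_{[n]}=W(n),\ \ y_S\le W(|S|)\ \text{ for }\emptyset\neq S\subsetneq[n]\}. \tag{4}$$
An *$m$-dimensional section* of $\Pi_n$ is its intersection with an $m$-dimensional affine subspace of the hyperplane $y_{[n]}=W(n)$.

## 3 Bounding the Number of Pieces

We first count the cells of a hyperplane arrangement that are crossed by a convex surface. The zone theorem of [1] bounds their total complexity, with a logarithmic factor. We need only their number, for which a short argument avoids this factor.

**Proposition 2.** *Let $K\subseteq\mathbb R^m$ be convex. Among the open cells determined by $h\ge1$ hyperplanes, $O(h^{m-1})$ contain both a point of $K$ and a point outside $K$.*

*Proof.* Choose two such points in each of these cells, and replace $K$ by the convex hull of the chosen points that belong to it. Add $m+1$ hyperplanes bounding a simplex with all chosen points in its interior. Then move the hyperplanes slightly into general position. Each chosen pair still lies in a cell of its own, and this cell is now bounded. Every point of $\mathbb R^m$ lies in the closures of at most $2^m$ cells.

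Consider the flats $L$ that meet $K$ and are intersections of at most $m-1$ hyperplanes, including $L=\mathbb R^m$. For each of them mark the lexicographically smallest and largest points of $L\cap K$. There are $O(h^{m-1})$ marks, so it suffices to find a mark in the closure $C$ of each cell under consideration.

Let $a$ be the lexicographically smallest point of $C\cap K$, and let $L$ be the intersection of the hyperplanes through $a$. Near $a$, the flat $L$ is contained in $C$. By convexity, $a$ is then the smallest point of $L\cap K$. If $\dim L\ge1$, it is marked.

Otherwise $a$ is a vertex of $C$ lying in $K$. Since $C\not\subseteq K$, some other vertex of $C$ lies outside $K$. Hence an edge of $C$ has exactly one end in $K$. This edge contains an endpoint of the intersection of its line with $K$, and that endpoint is marked. ∎

The next statement covers both (3) and the sections of (4).

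**Proposition 3.** *Let $w_1\ge\dots\ge w_n$ take at most $q$ distinct values, and let $y:\mathbb R^m\to\mathbb R^n$ be affine. For $1\le j\le m$, the polyhedron*
$$\Lambda=\{\lambda\ge0:\ y_S(\lambda)\le W(|S|)\ \text{ for }\emptyset\ne S\subseteq[n]\}$$
*has $O(n^{m-1}q^{\min(j,p)})$ faces of dimension $m-j$.*

*Proof.* Assume $\Lambda\neq\emptyset$. A sufficiently small increase of the right-hand sides does not decrease the number of faces of any dimension. Indeed, the inequalities active at a new vertex are all active at one old vertex, so the new normal fan refines the old one. We make two such changes.

First, subtract a small generic positive vector from $y$. Afterwards, no system of $m+1$ equations $y_i(\lambda)=\theta_i$, with distinct indices $i$ and with $\theta_i\in\{w_1,\dots,w_n\}$, has a solution. There are finitely many such systems, and affine images of $\mathbb R^m$ are closed. Hence there is $\delta>0$ with the following property:

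(∗) For every $\lambda$, at most $m$ components of $y(\lambda)$ are within $2\delta$ of a weight.

Second, increase the right-hand side for each set $S$ by a small generic amount less than $\delta$. The normals of the inequalities active at any point are now linearly independent. Thus $\Lambda$ is simple, and a face of dimension $m-j$ is determined by its $j$ active inequalities.

Suppose that $S$ is active at $\lambda\in\Lambda$, and let $k=|S|$. Comparing its inequality with those of $S\setminus\{i\}$ and $S\cup\{i\}$, we obtain
$$y_i(\lambda)>w_k-\delta\quad(i\in S),\qquad y_i(\lambda)<w_{k+1}+\delta\le w_k+\delta\quad(i\notin S). \tag{5}$$

Choose a point in the relative interior of each face of dimension $m-j$. Then choose $\delta'\in(\delta,2\delta)$ so that, at these points, no component of $y$ is at distance exactly $\delta'$ from a weight. For each face, list its active sets as $S_1,\dots,S_{j'}$, where $j'\le j$. Group the faces according to their active nonnegativity conditions and the values $\theta_a=w_{|S_a|}$, $a=1,\dots,j'$. There are $O(q^j)$ groups.

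Fix a group, and consider the at most $2nj$ hyperplanes $y_i(\lambda)=\theta_a\pm\delta'$, omitting constant components $y_i$. The chosen point of a face lies in an open cell. By (5), this cell decides whether $i\in S_a$, unless $|y_i-\theta_a|<\delta'$ on the cell. By (∗), there are at most $m$ such exceptional indices. So one cell contains the chosen points of at most $2^{mj}$ faces of the group. These points lie on the boundary of $\Lambda$, so by Proposition 2 only $O(n^{m-1})$ cells occur. Hence there are $O(n^{m-1}q^j)$ faces of dimension $m-j$. This settles the case $j\le p$.

For $j>p$ we use Seidel's argument [12]. Fix a generic linear function. At each vertex, at least $\lceil m/2\rceil=m-p$ edges go up, or at least $m-p$ edges go down. The vertex is therefore the unique lowest or the unique highest point of some face of dimension $m-p$. So there are $O(n^{m-1}q^p)$ vertices. Every face contains a vertex, and every vertex lies in $2^m$ faces. The same bound thus holds for all faces. ∎

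## 4 Attaining the Bound

Consider a finite system of linear inequalities in $m$ unknowns. Call a family of these inequalities *regular* if their normals are linearly independent and there is a feasible point, a *witness*, at which exactly these inequalities are active. Linear independence immediately gives three facts:

- A regular family of size $j$ defines a face of dimension $m-j$, and different regular families define different faces.
- Subfamilies of a regular family are regular.
- A regular family remains regular, with a nearby witness, after a sufficiently small change in the coefficients of the system.

We begin with an auxiliary system that has many regular families. Afterwards we transfer it to (3) and to (4).

Let $\nu$ be a large integer, and put
$$H=\{t\in\mathbb R^m:t_1+\dots+t_m=0\},\qquad V(k)=k\Big(\nu+\frac12\Big)-\frac{k^2}2 .$$
Thus $V(k)$ is the sum of the $k$ largest numbers in $[\nu]$. For an affine map $y:H\to\mathbb R^\nu$, the auxiliary system in the unknowns $(t,r)\in H\times\mathbb R$ is
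$$y_S(t)-V(|S|)\le r\qquad\text{for all }S\subseteq[\nu]. \tag{6}$$
The empty set is included.

Split $[\nu]$ into $m$ sequences of lengths $L_l\in\{\lfloor\nu/m\rfloor,\lceil\nu/m\rceil\}$. Name its elements $(l,i)$, where $l\in[m]$ and $i\in[L_l]$. For an integer vector $a$ with $0\le a_l\le L_l$, let
$$S(a)=\{(l,i):i\le a_l\}.$$
Our first approximation to $y$ consists of $m$ arithmetic progressions that slide past each other:
$$y^0_{l,i}(t)=\nu+\frac12-m\Big(i-\frac12\Big)+mt_l .$$
Let $P$ be the orthogonal projection onto $H$, and let $k=a_1+\dots+a_m$. Summing the progressions gives
$$y^0_{S(a)}(t)-V(k)=m\,t\cdot a-\frac m2\Big(|a|^2-\frac{k^2}m\Big)=\frac m2\big(|t|^2-|t-Pa|^2\big). \tag{7}$$
So the largest left-hand side in (6) comes from the point $Pa$ nearest to $t$. Vectors $a$ that differ by a multiple of $\mathbf 1=(1,\dots,1)$ are tied. We shall break these ties in $\Omega(\nu^p)$ ways near each of $\Omega(\nu^{m-1})$ lattice points, using a single perturbation of $y^0$.

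Put
$$N=\Big\lfloor\frac{\nu}{8pm}\Big\rfloor,\qquad c_j=(8j-4)N\quad(j\in[p]),\qquad Z=\{z\in H\cap\mathbb Z^m:\ |z_l|\le N\text{ for all }l\}.$$
Choosing $z_1,\dots,z_{m-1}$ between $0$ and $N/m$ shows that $|Z|\ge(N/m)^{m-1}$.

**Proposition 4.** *For $\nu\ge8pm$ there is an injective affine map $y:H\to\mathbb R^\nu$ with the following property. For all $z\in Z$ and $\kappa_1,\dots,\kappa_p\in[N]$, the sets*
$$S_j=S\big(z+(c_j+\kappa_j)\mathbf 1\big),\qquad j=1,\dots,p, \tag{8}$$
*form a regular family of (6). This family has a witness $(t,r)$ at which $r\le\nu^2$ and all components of $y(t)$ lie in $[-\nu,2\nu]$.*

*Proof.* Since $2p-1\le m-1$, we can choose orthonormal vectors $u_1,\dots,u_p,g_2,\dots,g_p$ in $H$. Let $U$ be their span, and put $g_1=0$ and $\gamma=1/(4pN)$.

Call $[c_j-2N,c_j+2N]$ the $j$-th *window*. The windows lie strictly between $0$ and every $L_l$, and consecutive windows are at distance $4N$. For $i=c_j+h$ in the $j$-th window, define
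$$f_l(i,t)=B+g_{jl}(t_l-h)+\delta\Big(u_{jl}\Big(t_lh-\frac{h^2}2\Big)-\frac{\gamma h^2}{2m}\Big).$$
For $i$ outside the windows, put $f_l(i,t)=0$. These functions are affine in $t$. Set
$$y_{l,i}(t)=y^0_{l,i}(t)+\eta\big(f_l(i,t)-f_l(i-1,t)\big),$$
so that
$$y_{S(a)}(t)=y^0_{S(a)}(t)+\eta\sum_{l}f_l(a_l,t).$$
We shall choose $\delta>0$ small, then $B$ large, and finally $\eta>0$ small. There are finitely many tuples $(z,\kappa_1,\dots,\kappa_p)$, so each choice can be made for all tuples at once.

*The value of the perturbation.* Fix a tuple and write $t=z+s$. Suppose that all components of $a=z+(c_j+\kappa)\mathbf 1$ lie in the $j$-th window. This holds in particular for $\kappa=\kappa_j$. Substitute $h=\kappa+z_l$, and use the fact that the components of each of $z$, $u_j$ and $g_j$ sum to zero. We obtain $\sum_lf_l(a_l,t)=mB+\Psi_j(\kappa,s)$, where
$$\Psi_j(\kappa,s)=g_j\cdot s+\delta\Big(\kappa\,u_j\cdot s-\frac{\gamma\kappa^2}2+R_j(s)\Big), \tag{9}$$
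$$R_j(s)=\sum_lu_{jl}\Big(z_ls_l+\frac{z_l^2}2\Big)-\frac{\gamma|z|^2}{2m}.$$
The function $R_j$ is affine in $s$ and does not depend on $\kappa$.

*The witness.* Consider the following $2p-1$ linear equations for $s\in U$:
$$u_j\cdot s=\gamma\kappa_j\quad(1\le j\le p),\qquad \Psi_j(\kappa_j,s)=\Psi_1(\kappa_1,s)\quad(2\le j\le p). \tag{10}$$
For $\delta=0$ the second group reads $g_j\cdot s=0$. The system is then nonsingular, and its solution $\gamma\sum_j\kappa_ju_j$ has length at most $1/4$. Fix $\delta>0$ so small that (10) remains nonsingular and its solution satisfies $|s|<1/3$. The point $t=z+s$ does not depend on $B$ or $\eta$. Let $r$ be the largest left-hand side of (6) at $t$.

*The active sets.* We first find the sets that maximize $y^0_S(t)-V(|S|)$. Each progression is strictly decreasing, so they have the form $S(a)$. If $e$ is an integer vector with $Pe\ne0$, then
$$|Pe|^2=\frac1m\sum_{l<l'}(e_l-e_{l'})^2\ge\frac{m-1}m>\Big(\frac23\Big)^2 .$$
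Hence $z$ is the unique point of $P\mathbb Z^m$ nearest to $t$. By (7), the maximizers are exactly the sets $S(a)$ with $a\in z+\mathbb Z\mathbf 1$.

For small $\eta$, the sets active at $(t,r)$ are those among these maximizers for which $\sum_lf_l(a_l,t)$ is largest. For large $B$, this forces every $a_l$ into a window. The components of $a$ differ by at most $2N$, so they all lie in the same window, say the $j$-th, and (9) applies. By (10), the part of $\Psi_j(\kappa,s)$ that depends on $\kappa$ is $\delta\gamma(\kappa\kappa_j-\kappa^2/2)$. Its unique maximum is at $\kappa=\kappa_j$. By (10) again, the $p$ windows give the same maximal value. So exactly the sets (8) are active.

*Independence.* By (7), the difference between the left-hand sides of (6) for $S_j$ and for $S_1$ is, as a function of $s$,
$$\eta\big(\Psi_j(\kappa_j,s)-\Psi_1(\kappa_1,s)\big).$$
The gradients of these $p-1$ differences are linearly independent, because (10) is nonsingular. The unknown $r$ has the same nonzero coefficient in all $p$ inequalities. Their normals are therefore linearly independent.

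*The bounds.* We have $m|t_l|\le2mN\le\nu/4$. Hence the components of $y^0(t)$ lie between $-m/2-\nu/4$ and $5\nu/4$, and the value (7) is at most $\nu^2/32$. The stated bounds follow for small $\eta$. Since $y^0$ is injective, so is $y$ for small $\eta$. ∎

The set $S_j$ in (8) determines $z$ and $\kappa_j$, and its size is $m(c_j+\kappa_j)$. This size does not depend on $z$, which will allow us to use few distinct weights.

We can now answer the question about problem (1). In the construction, a large first weight supplies the unknown $r$ of system (6).

**Theorem 2.** *Fix $m\ge2$, let $n$ be sufficiently large, and let $2\le q\le n$. Over all real $m\times n$ matrices and all nonincreasing weights with at most $q$ distinct values, the largest number of pieces of $v$ is*
$$\Theta\big(n^{m-1}q^{\lfloor m/2\rfloor}\big).$$
*This order is attained on $b>0$, with positive weights and a positive matrix. In particular, over all nonincreasing weights the largest number of pieces is $\Theta(n^{\lfloor3m/2\rfloor-1})$.*

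*Proof.* The upper bound follows from Propositions 1 and 3. For the lower bound, apply Proposition 4 with $\nu=n-1$.

*Reducing the number of weights.* If $q\ge2p$, put $Q=\min(N,\lfloor q/(2p)\rfloor)$, so that $Q=\Omega(q)$, and let
$$\mathcal K=\{m(c_j+\kappa):\ j\in[p],\ \kappa\in[Q]\}.$$
If $q<2p$, let $\mathcal K=\{m(c_1+1)\}$. In both cases $2|\mathcal K|\le q$. Define
$$\widetilde V(k)=V(k)+\frac12\min_{h\in\mathcal K}(k-h)^2 .$$
This is a minimum of $|\mathcal K|$ affine functions of $k$. Its increments $\widetilde V(k)-\widetilde V(k-1)$ are therefore nonincreasing and take at most $2|\mathcal K|-1$ values. Also $\widetilde V\ge V$, with equality exactly on $\mathcal K$.

Replace $V$ by $\widetilde V$ in (6). If $q\ge2p$, the families (8) with all $\kappa_j\le Q$ remain regular. If $q<2p$, the one-element families $\{S_1\}$ with $\kappa_1=1$ are regular. In both cases we have $\Omega(n^{m-1}q^p)$ regular families.

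*Defining the problem.* Choose a simplex in $H$, with vertices $t^1,\dots,t^m$, whose interior contains the $t$-components of the witnesses. Index the variables by $\{0\}\cup[\nu]$. For constants $T$ and $M$, define
$$A_{l0}=M,\qquad A_{li}=T+y_i(t^l)\quad(l\in[m],\ i\in[\nu]),$$
$$W(k+1)=M+Tk+\widetilde V(k)\quad(0\le k\le\nu).$$
Fix $T$ so large that all $A_{li}$ and all of $w_2,\dots,w_n$ are positive. For large $M$, the weights are positive and nonincreasing, and they take at most $q$ values.

Introduce affine coordinates $(t,r)$ for $\lambda\in\mathbb R^m$ by
$$\sum_l\lambda_lt^l=t,\qquad\sum_l\lambda_l=1-\frac rM .$$
Then $(A^T\lambda)_0=M-r$, and for $i\in[\nu]$,
$$(A^T\lambda)_i=T+y_i(t)-\frac rM\big(T+y_i(0)\big).$$
The inequality of (3) for the set $\{0\}\cup S$ becomes
$$y_S(t)-\widetilde V(|S|)\le r+\frac rM\big(T|S|+y_S(0)\big).$$
As $M\to\infty$, these inequalities converge to the modified system (6).

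The other inequalities of (3) are strict near each witness when $M$ is large. For a set not containing $0$, the left-hand side stays bounded while the right-hand side tends to infinity. The vector $\lambda$ tends to the barycentric coordinates of $t$, which are positive. So for large $M$, system (3) has $\Omega(n^{m-1}q^p)$ regular families, each consisting of inequalities of sets.

*Passing to vertices.* Take any $m+1$ sets with linearly independent indicator vectors, and consider the determinant with rows $(A1_S,W(|S|))$. It is a nonzero polynomial in $A$, because the vectors $A1_S$ can be prescribed freely and the last column is nonzero. Change $A$ slightly so that none of these determinants vanishes, keeping $A$ positive and our families regular.

Now no such $m+1$ sets are active at the same point. So the indicator vectors of the sets active at a point span a space of dimension at most $m$. Such a space projects injectively onto some $m$ coordinates, and hence contains at most $2^m$ zero-one vectors.

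Each of our families is active at some vertex of the face it defines, and one vertex serves at most $2^{2^m}$ families. Thus $\Lambda$ has $\Omega(n^{m-1}q^p)$ vertices. Proposition 1 completes the proof. ∎

We saw in Section 2 that one permutation accounts for only $O(n^p)$ pieces. Taking $q=n$, we obtain a limit on the sorting method.

**Corollary 1.** *For fixed $m\ge2$ and large $n$, there are a positive matrix and positive nonincreasing weights with the following property. If a list of permutations contains, for every $b>0$, one that sorts some optimal solution of (1), then the list has $\Omega(n^{m-1})$ members.*

For the permutahedron the weights are prescribed. There we supply the unknown $r$ by two blocks of equal coordinates.

**Theorem 3.** *Fix $m\ge2$ and let $n$ be sufficiently large. For $1\le j\le m$, the largest number of $(m-j)$-dimensional faces of an $m$-dimensional section of $\Pi_n$ is*
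$$\Theta\big(n^{\,m-1+\min(j,\lfloor m/2\rfloor)}\big).$$
*One section attains all these orders. In particular, it has $\Theta(n^m)$ facets and $\Theta(n^{\lfloor3m/2\rfloor-1})$ vertices.*

*Proof.* A section is bounded, so we can choose affine coordinates on its subspace in which the section lies in the positive orthant. Proposition 3 with $q=n$ then gives the upper bounds.

For the lower bounds, let $w=(n,\dots,1)$, $M=\lceil4n/9\rceil$ and $\nu=n-2M$. Then $M\ge4\nu$ and $\nu=\Omega(n)$. Take $y$ from Proposition 4, and put $e(t)=y_{[\nu]}(t)-V(\nu)$. Send $(t,r)$ to the vector of $\mathbb R^n$ that consists of

- $M$ upper coordinates, each equal to $M+\nu+\frac{M+1}2-\frac rM$;
- $\nu$ middle coordinates $M+y_i(t)$;
- $M$ lower coordinates, each equal to $\frac{M+1}2+\frac{r-e(t)}M$.

This map is affine and injective, and the coordinates always sum to $n(n+1)/2$. So it defines an $m$-dimensional section.

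Consider a witness from Proposition 4. Neither $\emptyset$ nor $[\nu]$ is active there. Hence $0<r\le\nu^2$ and $0<r-e(t)\le3\nu^2$. Since $M\ge4\nu$, the upper coordinates exceed $M+2\nu$ and the lower ones are less than $M-\nu$. The three blocks are thus strictly ordered. We check (4) for sets of size $k$.

If $1\le k\le M$, the $k$ largest coordinates have mean less than $W(M)/M\le W(k)/k$. So the inequalities are strict. If $M+\nu\le k<n$, the $n-k$ smallest coordinates have mean greater than $(M+1)/2\ge(n-k+1)/2$. So the inequalities are again strict.

For the remaining $k$, a set of largest sum consists of the upper block and a subset $S$ of the middle block. The inequality of such a set reads
$$W(M)-r+M|S|+y_S(t)\le W(M)+M|S|+V(|S|),$$
which is exactly (6). Therefore every family (8), with the upper block added to each set, is regular for the section.

Translate the subspace by a small generic vector parallel to the hyperplane of $\Pi_n$. Our families remain regular. The translated subspace misses every intersection of $m+1$ hyperplanes $y_S=W(|S|)$ whose normals, together with the all-ones vector, are linearly independent. As in the preceding proof, at most $2^{m+1}$ sets are then active at any point. So each face is contained in $O(1)$ faces.

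For $j\le p$, the subfamilies $\{S_1,\dots,S_j\}$ give $|Z|N^j=\Omega(n^{m-1+j})$ faces of dimension $m-j$. For $j>p$, each of the $\Omega(n^{m-1+p})$ faces of dimension $m-p$ contains a face of dimension $m-j$, and each of the latter is counted $O(1)$ times. ∎

## 5 Two Examples with Two Constraints

The first example shows sliding progressions at work in a small problem.

**Example 1.** Let $w=(9840,49,43,37,31)$, and consider the constraints
$$9840x_1+36x_2+28x_3+76x_4+52x_5\ge b_1,$$
$$9840x_1+52x_2+44x_3+28x_4+4x_5\ge b_2 .$$
The convex combinations of the two rows are
$$y(t)=(9840,\ 48+2t,\ 40+2t,\ 40-6t,\ 16-6t),\qquad-6\le t\le2 .$$
The corresponding ray leaves $\Lambda$ through the inequality with the largest ratio $y_S(t)/W(|S|)$. A set with the largest ratio consists of the index $1$, the first $i$ of the indices $2,3$, and the first $j$ of the indices $4,5$, where $0\le i,j\le2$. For this set,
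$$y_S(t)-W(|S|)=t^2-\big(t-(i-3j)\big)^2 .$$
The nine values of $i-3j$ are exactly $-6,\dots,2$. At each of these values of $t$, one set has excess $t^2$, and the other eight have excess at most $t^2-1$. All denominators lie in $[9840,10000]$, and $36\cdot160<9840$. So the first set is the only one with the largest ratio.

Thus $\Lambda$ has nine edges besides the two on the axes, and $v$ has ten pieces on $b>0$. Two comonotone constraints with positive coefficients in five variables give at most six. As $t$ runs through $-6,\dots,2$, the minimizing index in Theorem 1 for the coefficients $y(t)$ takes the values $3,4,5,2,3,4,1,2,3$. The same index returns with different sets of variables, which a common sorting permutation would rule out.

The second example shows that no polynomial bound holds for arbitrary weights.

**Example 2.** Let $n\ge2$ and $k=\lfloor n/2\rfloor$. Put $w_1=k$ and $w_{k+1}=2n-k$, and let the other weights be zero. Then $W(i)\ge i$ for all $i\in[n]$, with equality only at $i=k$. For $-1<s<1$, consider the constraints
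$$\sum_i(1+2^{-i})x_i\ge1+s,\qquad\sum_i(1-2^{-i})x_i\ge1-s .$$
Adding them and using (2), we get $F(x)\ge\sum_ix_i\ge1$. The value $1$ is reached exactly when $x=1_S/k$ with $|S|=k$ and $s=\frac1k\sum_{i\in S}2^{-i}$. So the function $s\mapsto v(1+s,1-s)$ equals $1$ at exactly $\binom nk$ points.

This function is continuous, since $v$ is nondecreasing and positively homogeneous on $b>0$. Each of the $\binom nk$ points therefore requires a piece that equals $1$ there and is not constant in $s$. Such a piece takes the value $1$ only once. Hence $v$ has at least $\binom n{\lfloor n/2\rfloor}$ pieces.

## 6 Conclusions

The formula of [4] consists of a single linear piece on $b>0$, and $m$ comonotone constraints give $O(n^{\lfloor m/2\rfloor})$ pieces. For fixed $m\ge2$ and nonincreasing weights, we showed that general constraints raise the worst case to the exact order $n^{\lfloor3m/2\rfloor-1}$. A method that solves one sorted linear program per permutation may then need $\Omega(n^{m-1})$ permutations to cover all right-hand sides. Without monotonicity of the weights, the number of pieces can be exponential for two constraints.

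Our bounds do not track the dependence of the constants on $m$, and it would be interesting to let $m$ grow with $n$. Also, the lower bound in Theorem 2 uses specially chosen weights with a large first component. We do not know which individual weight vectors attain the worst order. In particular, the question is open for $w=(n,n-1,\dots,1)$, because Theorem 3 uses affine subspaces while problem (1) leads to linear ones.
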